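# Desynced Optimizers Are Provably Faster: Sharp Rates under Layer-wise Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging only some of an optimizer's states is usually understood as a trade: less traffic for slightly worse convergence. We show that, once layers are synchronized at different times, leaving a state out can improve convergence by an unbounded factor. On problems with condition number $\kappa$, a Nesterov method that communicates one of its two tensors keeps the optimal time constant $\Theta(\sqrt\kappa)$ under every layer-wise schedule. We then determine the best time constant among all linear optimizers that average every state of a layer, with any number of states. It is $\Theta(\sqrt{\kappa\min\{K,\kappa\}})$ if each layer is synchronized at least once in $K$ steps. It is $\Theta(\max\{\sqrt\kappa,\min\{\sqrt\kappa K^{1/4},\kappa^2/K^2\}\})$ if each layer is synchronized with probability $1/K$. When workers may also exchange layers, even nonlinear optimizers such as Adam and Muon cannot beat gradient descent if their states travel together.

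## 1 Introduction

Local SGD [1] saves bandwidth by averaging the workers' models only occasionally. With a stateful optimizer, one must also decide what to do with the states. Local Adam [2] averages all of them together with the parameters. We call this design **coupled**. DES-LOC, due to Iacob et al. [3], gives each tensor its own schedule. We call this design **desynced**.

The analysis in [3] supports a constant-factor benefit. Dropping state synchronizations divides the traffic by at most the number of tensors, and the convergence bounds only weaken as averaging is removed. That paper lists layer-wise synchronization as future work. Sending fragments of a model at different times is attractive because it lowers peak bandwidth [4, 5, 6]. This leads to the question:

> *When layers are synchronized at different times, can leaving a state out make an optimizer faster than every optimizer that averages all of its states?*

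For linear optimizers, we answer yes and determine the gain up to absolute constants.

> **Contributions:**
> 1. **Acceleration under every schedule.** A desynced Nesterov method keeps its accelerated rate under arbitrary layer-wise mixing of one tensor. It also has linear speedup without ever averaging the model (Theorem 1).
> 2. **Sharp limits for coupled optimizers.** We prove matching upper and lower bounds, for all $\kappa$ and $K$, under deterministic and random schedules (Theorems 2 and 3).
> 3. **Nonlinear optimizers.** If layers may be exchanged, the rate of gradient descent is exactly optimal in a class of coupled optimizers that includes Adam, Muon and Shampoo (Theorem 4).

**Table 1.** Optimal time constants, up to absolute constants. A time constant is the asymptotic number of steps per constant-factor reduction in error.

| Layer schedule | Best coupled linear optimizer | Desynced | Largest gain |
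|---|---|---|---|
| All layers at the same steps | $\sqrt\kappa$ | $\sqrt\kappa$ | $1$ |
| Each layer with probability $1/K$ | $\max\{\sqrt\kappa,\min\{\sqrt\kappa K^{1/4},\kappa^2/K^2\}\}$ | $\sqrt\kappa$ | $\kappa^{1/6}$ |
| Each layer at least once in $K$ steps | $\sqrt{\kappa\min\{K,\kappa\}}$ | $\sqrt\kappa$ | $\kappa^{1/2}$ |

## 2 Desynced Accelerated Optimizers

Suppose $M$ workers minimize a function $f$ on $\mathbb R^d$ whose coordinates are partitioned into layers. To *mix* a vector by a doubly stochastic matrix $W$ means that worker $m$ replaces its copy $s^m$ by $\sum_{m'}W_{mm'}s^{m'}$. This covers all-reduce, gossip, and averaging among the workers that survive a failure. Taking $W=I$ means no communication.

For $\mu$-strongly convex $f$, Nesterov's method can be written with a model $x$ and a second tensor $z$. Its classical potential [7] is
$$V(x,z)=f(x)-f^*+\tfrac\mu2\|z-x^*\|^2 .$$
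The second term is a sum of convex functions of single layers, so mixing any layer of $z$ cannot increase its average over workers. The first term is convex but ties the layers together. Averaging all of $x$ is harmless, while averaging part of it can raise the loss sharply. This suggests sending $z$ layer by layer, and sending $x$ whole or never.

### 2.1 The Algorithm

> **Algorithm 1.** At step $t$, each worker forms $y$, draws a stochastic gradient $g$ at $y$, and updates $(x,z)$ by one of two rules.
>
> **Rule S** (strongly convex [7]), with $\tau=\sqrt\mu$:
> $$y=\frac{x+\tau z}{1+\tau},\qquad x^+=y-g,\qquad z^+=(1-\tau)z+\tau y-g/\tau .$$
> **Rule C** (convex [8]), with $a_t=\eta(t+1)/2$ and $\tau_t=2/(t+2)$:
> $$y=(1-\tau_t)x+\tau_tz,\qquad x^+=y-\tau_ta_tg,\qquad z^+=z-a_tg .$$
> Each layer $\ell$ of $z^+$ is then mixed by its own matrix $W_{t,\ell}$. All of $x^+$ is mixed by a single matrix, which may be $I$.

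> **Toy Example.** Take two workers, two scalar layers, and the quadratic with Hessian
> $$H=\frac12\begin{pmatrix}1+\mu&1-\mu\\1-\mu&1+\mu\end{pmatrix}.\tag{1}$$
> Run Rule S and synchronize each layer every $K\ge4$ steps, the second layer one step after the first. If only $z$ is averaged, the workers converge at the full accelerated rate. If both $x$ and $z$ are averaged, each period multiplies a perturbation by a factor that tends to $(K+1)/4$ as $\mu\to0$ (Appendix B). For $K=256$, this is about $64$.

## 3 Convergence Guarantees

We normalize the smoothness constant to $1$ and write $\mu=1/\kappa$, with $\kappa\ge2$.

**Assumption 1 (Smoothness and convexity).** The function $f$ is convex and $1$-smooth, and has a minimizer $x^*$.

**Assumption 2 (Unbiased noise).** Given the past, the workers' stochastic gradients are independent, are unbiased for $\nabla f$, and have variance at most $\sigma^2$.

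**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Let $f$ be $\mu$-strongly convex. For any initial states and any schedule, even one that depends on past iterates, the average potential $\bar V_t$ of the workers under Rule S satisfies*
$$\mathbb E\bar V_T\le(1-\kappa^{-1/2})^T\,\bar V_0+\sqrt\kappa\,\sigma^2 .$$

*(b) Let the schedule be independent of the gradient samples. Suppose that, for all $t$ and $\ell$, each column of $W_{t+K-1,\ell}\cdots W_{t,\ell}$ has expected squared norm at most $\chi$, given the matrices used before step $t$. Start all workers at $x=z=x_0$, and put $D=\|x_0-x^*\|$. Then Rule C with $0<\eta\le1$ satisfies*
$$\frac1M\sum_m\mathbb Ef(x_T^m)-f^*\le\frac{2D^2}{\eta T^2}+\eta T\sigma^2\min\{1,\ \chi+17\eta K^2\}.$$

No schedule makes bound (b) worse than the single-worker bound, and the schedule of $x$ does not enter it. If each layer of $z$ is all-reduced at least once in every $K$ steps, then $\chi=1/M$. Setting $R=T/K$ and tuning $\eta$ gives the rate
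$$\mathcal O\!\left(\frac{D^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\frac{\sigma^{2/3}D^{4/3}}{T^{1/3}R^{2/3}}\right).\tag{2}$$
This holds for the workers' own models, even if they are never averaged. All-reducing with probability $1/K$ is also covered, with window $\lceil K\ln M\rceil$ and $\chi=2/M$.

The proof (Appendix A) treats disagreement as useful. Mixing lowers the potential by the disagreement it removes. We bound that amount from below and show that it repays most of the injected noise.

## 4 Design of the Comparison

We compare Algorithm 1 with entire classes of coupled optimizers.

- **RQ1.** How fast can a coupled optimizer be if every layer is synchronized regularly?
- **RQ2.** Does random synchronization change the answer?
- **RQ3.** Can nonlinear optimizers avoid the loss of acceleration?

### 4.1 Setup

**Optimizers.** A *linear optimizer* [9] is a real triple $(A,b,c)$. Each coordinate holds a state $s\in\mathbb R^N$, is queried at $y=c^\top s$, and is updated by $s^+=As-bg$. We require a vector $e$ with $Ae=e$ and $c^\top e=1$, so that the optimizer can rest at any stationary point. The number of states $N$ is arbitrary, and $N,A,b,c$ may depend on $\kappa$ and $K$. This includes heavy ball, Rule S, and mixtures of any number of momenta. In the coupled design, synchronizing a layer all-reduces all $N$ of its states after the local step.

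**Problems.** We use quadratics whose Hessian $H$ has spectrum in $[\mu,1]$, with any dimension and any partition into layers. Workers start from the same state and receive independent $\mathcal N(0,\sigma^2I/d)$ gradient noise, with $\sigma>0$.

**Metrics.** Write $\operatorname{spr}$ for the spectral radius, and put
$$A_h=A-hbc^\top,\qquad\rho=\max_{h\in[\mu,1]}\operatorname{spr}(A_h),\qquad\mathcal T=\frac1{1-\rho}.$$
By linearity, the mean of the workers follows the fully synchronous recursion, so $\mathcal T$ is its time constant.

An optimizer is *stable* for a family of schedules if $\rho<1$ and, for every problem and every schedule in the family,
$$\sup_T\frac1T\sum_{t<T}\mathbb E\|y_t^1-y_t^2\|^2<\infty .$$
This asks only that the workers do not fly apart. Every linear optimizer has $\mathcal T\ge\sqrt\kappa/4$ (Appendix B). By Theorem 1(a), Rule S has $\mathcal T\le2\sqrt\kappa$, and its desynced version is stable for all schedules.

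## 5 Evaluation

### 5.1 Coupling Costs a Factor $\sqrt K$ under Bounded Gaps (RQ1)

Consider all deterministic schedules in which each layer is synchronized at least once in every $K$ consecutive steps.

**Theorem 2.** *Among coupled linear optimizers that are stable for this family,*
$$\inf\mathcal T=\Theta\big(\sqrt{\kappa\min\{K,\kappa\}}\big),$$
*with absolute constants. Every optimizer below the lower bound diverges exponentially on the quadratic (1), under a schedule in which both layers have the same period. The upper bound is attained with $N\le3$. Its single-worker rate and its stability hold on all $1$-smooth, $\mu$-strongly convex functions.*

The proof is in Appendices B and C. Averaging one layer throws the workers out of a flat valley. Averaging the other layer one step later turns part of their recovery into motion along the valley. A complex-analytic argument shows that every fast optimizer must amplify this motion, however many states it has.

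> **Takeaway:** For $K\ge\kappa$, no coupled linear optimizer improves on gradient descent by more than a constant. Algorithm 1 is faster by a factor $\sqrt\kappa$ and sends one tensor.

### 5.2 Random Synchronization Has Three Regimes (RQ2)

Now let each layer be synchronized independently with probability $1/K$ at each step. This is the layer-wise version of the model analyzed in [3].

**Theorem 3.** *Among coupled linear optimizers that are stable for this schedule,*
$$\inf\mathcal T=\begin{cases}\Theta(\sqrt\kappa\,K^{1/4}),&1\le K\le\kappa^{2/3},\\[2pt]\Theta(\kappa^2/K^2),&\kappa^{2/3}\le K\le\kappa^{3/4},\\[2pt]\Theta(\sqrt\kappa),&K\ge\kappa^{3/4},\end{cases}$$
*with absolute constants. Every optimizer below the lower bound diverges exponentially in mean square on the quadratic (1). The upper bound is attained with $N\le3$.*

The proof is in Appendices B and D. The time constant peaks at $\kappa^{2/3}$. In the middle regime, synchronizing more often forces every coupled linear optimizer to be slower.

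In the first regime, our optimal method has two momenta, with half-lives of order $\sqrt K$ and $\sqrt\kappa K^{1/4}$. The fast half-life therefore scales with the square root of the period.

> **Takeaway:** Random and periodic layer-wise synchronization are not interchangeable. For large $K$ and $\kappa$, one coupled optimizer is stable under the random schedule and diverges when every layer has period exactly $K$ (Appendix D, Step 5).

### 5.3 Nonlinear Optimizers Also Lose Acceleration (RQ3)

Call a deterministic optimizer *layer-wise* if all layers have the same dimension $n$ and follow the same rule
$$y_t=y_0+\Phi_t(g_0,\dots,g_{t-1}).$$
Here the $g_s$ are the layer's own gradients, and the $\Phi_t$ are arbitrary odd functions. Adam, ADOPT, Lion, Muon and Shampoo have this form when weight decay is off.

An *exchange* swaps the complete state of a layer between two workers. It is coupled mixing by a permutation matrix.

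**Theorem 4.** *Let $T\ge1$ and $n\ge2T+1$. For every layer-wise optimizer, there are a quadratic with spectrum in $[\mu,1]$, two starting points different from $x^*$, and a schedule of exchanges such that, with exact gradients,*
$$\|y_T^m-x^*\|\ge\Big(\frac{\kappa-1}{\kappa+1}\Big)^T\|y_0^m-x^*\|,\qquad m=1,2 .$$

The proof is in Appendix E. The factor is exact. Gradient descent with step size $2/(1+\mu)$ contracts by this factor, and mixing never increases $\sum_m\|y^m-x^*\|^2$.

> **Takeaway:** Under arbitrary layer-wise mixing, gradient descent is an optimal coupled optimizer. Algorithm 1 remains accelerated when the same matrices are applied to $z$ alone.

## 6 Related Work and Limitations

**Synchronizing states.** Local Adam [2], DES-LOC [3] and its multi-momentum successor MT-DAO [10] prove upper bounds for averaging whole tensors. Those theorems do not conflict with ours. Guarantees for partial averaging [4, 6] concern particular methods, as does recent work on the mean-square stability of outer momentum [11]. We know of no earlier separation between a desynced optimizer and all coupled linear ones.

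**Accelerated local methods.** FedAc [12] averages two whole tensors and weakens its momentum to keep the workers close. Compared with FedAc-I, the rate (2) replaces $D^2/(TR)$ by $D^2/T^2$ and removes logarithms, while sending one tensor on a staggered schedule. It does not dominate FedAc-II, and it does not attain the minimax rate of [13] in every regime.

**Borrowed tools.** Separable convex potentials are known to survive diffusive coupling [14], which is the principle behind Theorem 1(a). The slit-plane map in Appendix B comes from gain-margin theory [15], and was applied to momentum methods in [16]. Appendix C uses Pólya's criterion and the idea that resets preserve passivity [17]. Sums of momenta appear in [18, 10]. The resisting oracle in Appendix E adapts [19].

**Limitations.** We assume convex objectives and homogeneous data, and report no experiments. Theorems 2 and 3 concern time-invariant linear optimizers that are not told when synchronization occurs. The upper bound of Theorem 3 is proved only for quadratics, and its constants are large. Theorem 4 uses exchanges and distinct starting points. We give no guarantee for Adam with local states, as used in [5].

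## 7 Conclusion

Under layer-wise synchronization, the choice of which states to average determines the attainable convergence rate. Averaging all states costs a polynomial factor, which we determined for linear optimizers under two standard schedule models. Averaging only the tensor whose potential splits across layers avoids this cost. The sharp random-schedule rate for non-quadratic objectives remains open.

## References

1. S. Stich. Local SGD converges fast and communicates little. ICLR 2019.
2. Z. Cheng, M. Glasgow. Convergence of distributed adaptive optimization with local updates. ICLR 2025.
3. A. Iacob et al. DES-LOC: Desynced low communication adaptive optimizers for training foundation models. arXiv:2505.22549.
4. S. Lee, A. K. Sahu, C. He, S. Avestimehr. Partial model averaging in federated learning: Performance guarantees and benefits. *Neurocomputing*, 2023.
5. A. Douillard et al. Streaming DiLoCo with overlapping communication. arXiv:2501.18512.
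6. T. Ajanthan et al. AsyncMesh: Fully asynchronous optimization for data and pipeline parallelism. arXiv:2601.22442.
7. Y. Nesterov. *Introductory Lectures on Convex Optimization*. 2004.
8. G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
9. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.
10. A. Iacob et al. MT-DAO: Multi-timescale distributed adaptive optimizers with local updates. arXiv:2510.05361.
11. N. Sharma et al. Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients. arXiv:2610.22623.
12. H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS 2020.
13. B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.
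14. M. Arcak, E. Sontag. A passivity-based stability criterion for a class of interconnected systems and applications to biochemical reaction networks. arXiv:0705.3188.
15. A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
16. V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
17. J. Carrasco, A. Baños, A. van der Schaft. A passivity-based approach to reset control systems stability. *Systems Control Lett.*, 2010.
18. J. Lucas, S. Sun, R. Zemel, R. Grosse. Aggregated momentum: Stability through passive damping. ICLR 2019.
19. C. Guille-Escuret et al. Gradient descent is optimal under lower restricted secant inequality and upper error bound. NeurIPS 2022.

# Appendix

Throughout, we translate so that $x^*=0$ and $f^*=0$.

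## A Convergence Analysis of Algorithm 1 (Theorem 1)

**Step 1 (part (a)).** Lemma 5 below, with $r=0$ and $\tau=\sqrt\mu$, shows that an exact step multiplies $V$ by at most $1-\tau$. In expectation, noise adds at most $\sigma^2/2$ to each of the two terms of $V$. Mixing does not increase $\bar V$, by Jensen's inequality applied to $f$ and to the squared norm of each layer. Hence $\mathbb E\bar V_{t+1}\le(1-\tau)\mathbb E\bar V_t+\sigma^2$, which gives (a).

**Step 2 (one step of Rule C).** Condition on the schedule. Let $B_t=\eta t(t+1)/4$. Then
$$B_{t+1}=B_t+a_t,\qquad\tau_t=a_t/B_{t+1},\qquad\tau_ta_t=a_t^2/B_{t+1}\le\eta .$$
Write $G=\nabla f(y)$ and $\xi=g-G$. Smoothness, convexity and the identity $B_t(y-x)+a_ty=a_tz$ give, conditionally on the past,
$$\begin{aligned}
B_{t+1}\mathbb Ef(x^+)&\le B_{t+1}f(y)-\tfrac12a_t^2\|G\|^2+\tfrac12\eta a_t^2\,\mathbb E\|\xi\|^2,\\
B_{t+1}f(y)&\le B_tf(x)+a_t\langle G,z\rangle,\\
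\tfrac12\mathbb E\|z^+\|^2&=\tfrac12\|z\|^2-a_t\langle G,z\rangle+\tfrac12a_t^2\big(\|G\|^2+\mathbb E\|\xi\|^2\big).
\end{aligned}$$

Stack the workers' vectors as $X_t,Y_t,Z_t,G_t,\Xi_t$. Let $\mathcal W_t$ be the linear map that mixes $Z_t^+$. Its norm is at most $1$. Replace $\mathcal W_{T-1}$ by $0$, which does not change $X_T$. Define the positive semidefinite form
$$[Z]_t^2=\|Z\|^2-\|\mathcal W_tZ\|^2,$$
with associated bilinear form $[\cdot,\cdot]_t$. Add the three relations, apply Jensen's inequality to the mixing of $x$, and telescope:
$$B_T\sum_m\mathbb Ef(x_T^m)\le\frac{MD^2}2+\frac{1+\eta}2\sum_ta_t^2\,\mathbb E\|\Xi_t\|^2-\frac12\sum_s\mathbb E[Z_s^+]_s^2.\tag{3}$$
We have $B_T\ge\eta T^2/4$ and $\sum_ta_t^2\le\eta^2T^3/4$. Dropping the last sum proves (b) with the minimum replaced by $1$. We may therefore assume $8\eta K^2\le1$.

**Step 3 (noise removed by mixing).** For $s\ge t$, let $n_{t,s}=-a_t\mathcal W_{s-1}\cdots\mathcal W_t\Xi_t$, with $n_{t,s}=0$ for $s\ge T$. Terms with different $t$ are uncorrelated. By telescoping,
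$$\sum_{s=t}^{s'}[n_{t,s}]_s^2=a_t^2\|\Xi_t\|^2-\|n_{t,s'+1}\|^2.\tag{4}$$
Put $U_s=\sum_{s-K<t\le s}n_{t,s}$. Then
$$\sum_s\mathbb E[U_s]_s^2=\sum_t\big(a_t^2\,\mathbb E\|\Xi_t\|^2-\mathbb E\|n_{t,t+K}\|^2\big).\tag{5}$$
The workers' noises are conditionally independent, and $\Xi_t$ depends only on earlier mixing matrices. After averaging over the schedule, we therefore have $\mathbb E\|n_{t,t+K}\|^2\le\chi M\sigma^2a_t^2$.

**Step 4 (gradients do not erase the noise first).** Split time into consecutive blocks of length $K$, the last possibly shorter. Fix a block $I$. Let $I'$ be its union with the preceding block, if any, and let $t_0$ be the first step of $I'$. Hats denote the noise-free run started from the actual state at $t_0$. For $s\in I'$,
$$Z_s^+=\hat Z_s^++\sum_{t=t_0}^sn_{t,s}+E_s,\qquad E_s=-\sum_{t=t_0}^sa_t\mathcal W_{s-1}\cdots\mathcal W_t(G_t-\hat G_t).$$
Set
$$S^2=M\sigma^2\sum_{t\in I'}a_t^2,\qquad\Gamma=\sum_{t\in I'}a_t\|G_t-\hat G_t\|_{L^2},\qquad\zeta=\max_{t\in I'}\|Z_t^+-\hat Z_t^+\|_{L^2}.$$
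The decomposition gives $\zeta\le S+\Gamma$.

Next, $B_{t+1}x^+=B_tx+a_tz^+$ and $B_{t+1}y=B_tx+a_tz$. Since mixing is nonexpansive, induction gives $B_{t+1}\|Y_t-\hat Y_t\|_{L^2}\le2Ka_t\zeta$ on $I'$. By smoothness, $\Gamma\le4\eta K^2\zeta$, and hence $\Gamma\le8\eta K^2S$.

For $s\in I$, the vector $U_s$ is uncorrelated with $\hat Z_s^+$ and with the older noise terms. Thus
$$\mathbb E[Z_s^+]_s^2\ge\mathbb E[U_s]_s^2+2\,\mathbb E[U_s,E_s]_s .$$
By (4), $\sum_{s\in I}\mathbb E[U_s]_s^2\le S^2$. The same telescoping applies to each summand of $E_s$, so Minkowski's inequality gives $\sum_{s\in I}\mathbb E[E_s]_s^2\le\Gamma^2$. The cross terms over $I$ therefore total at least $-2S\Gamma\ge-16\eta K^2S^2$.

**Step 5 (final).** The values $S^2$ of all blocks sum to at most $2M\sigma^2\sum_ta_t^2$. By (5), the right side of (3), averaged over the schedule, is at most
$$\frac{MD^2}2+M\sigma^2\Big(\frac\eta2+\frac\chi2+16\eta K^2\Big)\sum_ta_t^2 .$$
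Dividing by $MB_T$ proves (b). ∎

### A.1 Key Lemma

**Lemma 5.** *Let $f$ be $1$-smooth and $\mu$-strongly convex, let $0<\tau\le1$, and let $r$ be any vector. Put*
$$y=\frac{x+r+\tau z}{1+\tau},\quad G=\nabla f(y),\quad x^+=y-G,\quad z^+=(1-\tau)z+\tau y-\frac\tau\mu G .$$
*Then*
$$V(x^+,z^+)\le(1-\tau)\big(V(x,z)+\langle G,r\rangle\big)-\tfrac12(1-\tau^2/\mu)\|G\|^2 .$$

*Proof.* Let $\bar z=(1-\tau)z+\tau y$. Apply convexity between $y$ and $x$ with weight $1-\tau$, and strong convexity between $y$ and $0$ with weight $\tau$. Since $y-x=r+\tau(z-y)$, this gives
$$f(y)\le(1-\tau)\big(f(x)+\langle G,r\rangle\big)+\tau\langle G,\bar z\rangle-\tfrac{\tau\mu}2\|y\|^2 .$$
Add the inequalities $f(x^+)\le f(y)-\frac12\|G\|^2$ and
$$\tfrac\mu2\|z^+\|^2\le\tfrac\mu2\big((1-\tau)\|z\|^2+\tau\|y\|^2\big)-\tau\langle G,\bar z\rangle+\tfrac{\tau^2}{2\mu}\|G\|^2 .\qquad∎$$

## B Lower Bounds for Coupled Optimizers (Theorems 2 and 3)

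**Step 1 (disagreement).** Let $\delta_t$ and $\nu_t$ be the differences between two workers' states and noises. Then
$$\delta_{t+1}=P_t(\mathcal A\delta_t-\nu_t\otimes b),\qquad\mathcal A=I\otimes A-H\otimes bc^\top,$$
where $P_t$ sets the synchronized layers to zero. Noise from different steps and coordinates contributes additively to second moments.

Let $\Pi_\ell$ be the projection onto layer $\ell$. Define
$$\varphi_h(j)=c^\top A_h^jb,\qquad J_k=(1-\mu)\big(\varphi_\mu(k-1)-\varphi_1(k-1)\big).$$
Note that $J_1=0$. For the Hessian (1), put $b_1=e_1\otimes b$. Diagonalizing $H$ shows that the second query coordinate of $\mathcal A^jb_1$ is $(\varphi_1(j)-\varphi_\mu(j))/2$. Also,
$$\Pi_1\mathcal A\Pi_2=-\tfrac{1-\mu}2\,e_1e_2^\top\otimes bc^\top,$$
which has rank at most one whatever $N$ is. Hence
$$\Pi_1\mathcal A\,\Pi_2\mathcal A^{k-1}b_1=\tfrac14J_k\,b_1\qquad(k\ge2).\tag{6}$$
The operator on the left is one period of the schedule that synchronizes layer 1 after step $k-1$ and layer 2 after step $k$.

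For Rule S as $\mu\to0$, we have $\varphi_\mu(j)\to j+2$ and $(\varphi_1(j))_j\to(2,-1,0,0,\dots)$. Thus $J_K\to K+1$, which proves the toy example.

**Step 2 (fast optimizers amplify).** On the disc $|w|<1/\rho$, let
$$F_h(w)=w\,c^\top(I-wA_h)^{-1}b,\qquad Q=1-(1-\mu)F_1 .$$
The matrix determinant lemma gives
$$\det(I-wA_h)=\det(I-wA_1)\big(1-(1-h)F_1(w)\big).$$
This is nonzero for all $h\in[\mu,1]$, so $Q$ avoids $(-\infty,0]$. Thus $\omega=\sqrt Q$ is analytic with positive real part, and $\omega(0)=1$. Since $(I-A_1)e=b$, we have $F_1(1)=1$ and $\omega(1)=\sqrt\mu$.

The Sherman–Morrison formula gives $F_\mu=F_1/Q$. Therefore
$$J(w):=\sum_kJ_kw^k=(1-\mu)(F_\mu-F_1)=\omega^{-2}-2+\omega^2.\tag{7}$$

On any disc of radius $R_0\le1/\rho$, the Schwarz–Pick lemma gives $|\omega'|/|\omega|\le2R_0/(R_0^2-|w|^2)$. Along a ray, between radii $r<r'<R_0$, the modulus $|\omega|$ thus changes in either direction by at most the factor
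$$\frac{(R_0+r')(R_0-r)}{(R_0-r')(R_0+r)}.\tag{8}$$
Take $r'=1$ and $R_0\uparrow1/\rho$. The factor is then at most $2(1+(1-r)\mathcal T)$, so
$$\kappa\le4\big(1+(1-r)\mathcal T\big)^2\,\omega(r)^{-2}\qquad(0\le r<1).\tag{9}$$
At $r=0$, this gives $\mathcal T\ge\sqrt\kappa/4$.

**Step 3 (bounded gaps).** Suppose $|J_k|>4$ for some $k\le K$. By (6), a single noise impulse then grows exponentially under a schedule of period $k$. The growth is visible in the second query coordinate. Hence stability implies $|J_k|\le4$ for all $k\le K$.

Let $\Omega(r)=\max_{|w|=r}\max\{|\omega(w)|^2,|\omega(w)|^{-2}\}$. By (7),
$$\Omega(r)-3\le\max_{|w|=r}|J(w)|\le4\Omega(r).$$
Take $r=e^{-9/K}$ and $r'=e^{-1/K}$. With $R_0=1$, the factor (8) is $\tanh(\frac9{2K})/\tanh(\frac1{2K})\le9$. Hence $\Omega(r')\le81\Omega(r)$.

The part of $J$ of degree at most $K$ is bounded by $4K$ on the unit disc. The remainder vanishes to order $K+1$ and is bounded by $4\Omega(r')+4K$ on $|w|=r'$. The Schwarz lemma now gives
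$$\Omega(r)-3\le4K+e^{-8}\big(324\,\Omega(r)+4K\big),$$
so $\Omega(r)\le8K$. Then (9) becomes $\kappa\le32K(1+9\mathcal T/K)^2$.

For $K\le\kappa/128$, this gives $\mathcal T\ge\sqrt{\kappa K}/102$. For larger $K$, apply this bound with $\lfloor\kappa/128\rfloor$ in place of $K$, or use $\mathcal T\ge1$ if $\kappa<128$. This proves the lower bound of Theorem 2.

**Step 4 (random synchronization).** Put $p=1/K$ and $q=1-p$. Step 2 covers $K=1$, so assume $q>0$. We can write $P_t=qI+\sum_\ell\epsilon_{t,\ell}\Pi_\ell$, where the $\epsilon_{t,\ell}$ are independent and centered, with variance $pq$. Distinct monomials in these variables are orthogonal. For any Euclidean seminorm, it follows that
$$\mathbb E\|P_n\mathcal A\cdots P_1\mathcal A\delta\|^2=\sum_{\mathsf w}\|\mathsf w\delta\|^2.\tag{10}$$
Here $\mathsf w$ ranges over all *words* of length $n$ in the letters $q\mathcal A$ and $\sqrt{pq}\,\Pi_\ell\mathcal A$.

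By (6), the block
$$(\sqrt{pq}\,\Pi_1\mathcal A)(\sqrt{pq}\,\Pi_2\mathcal A)(q\mathcal A)^{k-2}$$
multiplies $b_1$ by $\lambda_k=pq^{k-1}J_k/4$. Suppose $\Lambda=\sum_{k\le k_0}\lambda_k^2>1$ for some $k_0$. Distinct sequences of $n$ blocks, each of length at most $k_0$, give distinct words. Their squared multipliers sum to $\Lambda^n$.

Follow each word by $(q\mathcal A)^{k-1}$, for a fixed $k\le k_0$ with $J_k\ne0$, to make it visible in the query. At every step, a noise impulse in direction $b_1$ survives with probability $q$. By (10), the mean-square disagreement after $(n+1)k_0+1$ steps is therefore at least a positive constant times $\Lambda^n$. Hence stability implies
$$\sum_kq^{2k}J_k^2\le16K^2 .$$

Let $\theta=\min\{K,\mathcal T\}$ and $r=q(1-1/\theta)$. Cauchy–Schwarz gives $|J(r)|\le4K\sqrt\theta$. Since $\omega(r)$ is real, (7) gives $\omega(r)^{-2}\le6K\sqrt\theta$. Also $1+(1-r)\mathcal T\le3\mathcal T/\theta$. By (9),
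$$\kappa\le216\,K\,\mathcal T^2\theta^{-3/2}.$$
If $\theta=K$, then $\mathcal T\ge\sqrt\kappa K^{1/4}/15$. If $\theta=\mathcal T$, then $\mathcal T\ge\kappa^2/(216K)^2$. Together with $\mathcal T\ge\sqrt\kappa/4$, this proves the lower bound of Theorem 3. ∎

## C An Optimal Coupled Optimizer for Bounded Gaps (Theorem 2)

Assume first that $K\le\kappa/32$. Put
$$a=\frac1{32K},\qquad\gamma=\frac1{2K},\qquad\tau=\sqrt{a\mu}\le a .$$
Use the update of Lemma 5, with a third state $r^+=(1-\gamma)r+\gamma g/4$.

**Step 1 (rate).** With exact gradients,
$$\|r^+\|^2\le(1-\gamma)\|r\|^2+\tfrac\gamma{16}\|G\|^2,\qquad|\langle G,r\rangle|\le\tfrac18\|G\|^2+2\|r\|^2 .$$
Since $\tau^2/\mu\le1/4$ and $\tau\le\gamma/2$, Lemma 5 shows that each step multiplies $V+4\|r\|^2/\gamma$ by at most $1-\tau$. In particular, $\mathcal T\le2/\tau=\mathcal O(\sqrt{\kappa K})$.

**Step 2 (response to one gradient).** Let $u=\tau(z-y)$. The update implies
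$$y^+=y-g+r^++u^+,\qquad(1+\tau)u^+=(1-\tau)u-(a-\tau)g-\tau r^+ .$$
Start from the zero state, feed in $g=1$ once, and then feed in zeros. After $j\ge1$ steps the query is $-k_j$, where $k_j=1-\sum_{i=1}^j(r_i+u_i)$. Put $k_0=1$.

For $1\le i\le K$, we have $\frac1{16K}\le r_i\le\frac1{8K}$ and $-2a\le u_i\le0$. For $1\le i<K$,
$$r_i-r_{i+1}\ge\frac1{32K^2},\qquad|u_{i+1}-u_i|\le4a^2+\frac a{8K}=\frac1{128K^2}.$$
So $k_0,\dots,k_K$ is positive, nonincreasing and convex. It is therefore a nonnegative combination of the constant sequence and the triangles $j\mapsto(i-j)_+$. Each of these defines a positive semidefinite Toeplitz matrix, so $(k_{|s-t|})$ is positive semidefinite.

**Step 3 (stability).** Let $\delta y_t$ and $\delta g_t$ be the differences between two workers' queries and stochastic gradients. Fix a coordinate and an interval between its synchronizations. The state difference starts at zero, so $\delta y_t=-\sum_{s<t}k_{t-s}\,\delta g_s$, with $s$ in the interval. Step 2 gives
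$$\sum_t\delta g_t\,\delta y_t=\tfrac12\sum_t\delta g_t^2-\tfrac12\sum_{s,t}k_{|s-t|}\,\delta g_s\,\delta g_t\le\tfrac12\sum_t\delta g_t^2 .$$

Sum over all coordinates and all intervals up to time $T$, and take expectations. The difference $\delta G_t$ of exact gradients satisfies $\langle\delta G_t,\delta y_t\rangle\ge\|\delta G_t\|^2$, by cocoercivity. Therefore
$$\sum_{t<T}\mathbb E\|\delta G_t\|^2\le\tfrac12\sum_{t<T}\mathbb E\|\delta G_t\|^2+\sigma^2T .$$
It follows that $\sum_{t<T}\mathbb E\|\delta g_t\|^2\le4\sigma^2T$. Since $0\le k_j\le1$, we obtain $\sum_{t<T}\mathbb E\|\delta y_t\|^2\le4K^2\sigma^2T$.

For $K>\kappa/32$, use gradient descent with step size $1$. It has $\mathcal T=\kappa$, and Step 3 applies with $k_j\equiv1$. ∎

## D An Optimal Coupled Optimizer for Random Synchronization (Theorem 3)

We use two momenta:
$$y=x-u-v,\qquad x^+=y-\eta g,\qquad u^+=\beta_1(u+c_1\eta g),\qquad v^+=\beta_2(v+c_2\eta g).\tag{11}$$
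Here $0<\eta\le\frac12$, $c_1=\frac14$, $0<c_2\le\frac14$ and $\frac12\le\beta_i<1$. The *two-state method* omits $v$. Write $\gamma_i=1-\beta_i$ and $\alpha=1/\gamma_1$. In this appendix, $h\in[h_0,\eta]$ denotes the curvature multiplied by $\eta$, so $h_0=\eta\mu$. Lemmas 6 and 7 are proved in Section D.1.

**Step 1 (a stability criterion).** For a sequence $s=(s_k)$, put
$$\|s\|_K^2=p\sum_{k\ge0}q^{2k}|s_k|^2,$$
where $|\cdot|$ is a Euclidean norm on the state of one coordinate. Suppose that $q\ge0.9$ and that, for every $h$, all single-worker trajectories satisfy
$$\|s\|_K\le0.9\,|s_0|.\tag{12}$$
We claim that the optimizer is stable.

Sum the squared norm over coordinates. Diagonalizing $H$ and using $\sum_\ell|\Pi_\ell\delta|^2=|\delta|^2$ gives
$$\sum_{\ell}\sum_{k\ge0}\big|\sqrt{pq}\,\Pi_\ell\mathcal A(q\mathcal A)^k\delta\big|^2\le\frac{0.81}q|\delta|^2\le0.9|\delta|^2,\qquad\sum_{k\ge0}|(q\mathcal A)^k\delta|^2\le K|\delta|^2 .$$
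Every word in (10) splits uniquely into segments of the first kind, followed by one of the second kind. The sum over words of all lengths is thus at most $10K|\delta|^2$. Hence the disagreement is bounded in mean square.

**Step 2 (rare synchronization).** Let $K\ge2000\kappa^{2/3}$. Use the two-state method with
$$\eta=\tfrac12,\qquad\theta=\max\{\sqrt\kappa,\ 2500\kappa^2/K^2\},\qquad\alpha=2\kappa/\theta .$$
Then $2\le\alpha\le2\theta$, $1/(\alpha h_0)=\theta$ and $\theta\le K/2000$. Lemma 6 gives $\mathcal T\le16\theta$.

Let $\mathsf B$ be the two-state update matrix. By Lemma 7, each diagonal entry of $(\mathsf B^k)_k$ has $\|\cdot\|_K$-norm at most $\sqrt{72\theta/K}\le0.2$. The bounds for the two off-diagonal entries have product
$$p\sqrt{\alpha/h_0}=\frac{2\kappa}{K\sqrt\theta}\le0.04 .$$
After rescaling $u$ by a factor independent of $h$, both are at most $0.2$. Adding the four bounds proves (12).

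**Step 3 (frequent synchronization).** Put $\varepsilon=10^{-4}$ and let $4/\varepsilon^2\le K\le2000\kappa^{2/3}$. Choose
$$\eta=\tfrac12,\qquad\alpha=\varepsilon\sqrt K,\qquad a=1+\frac{\alpha-1}4,\qquad c_2=\frac{\varepsilon^2a}K,\qquad\gamma_2=\sqrt{c_2h_0}.$$
Since $c_2=\Theta(K^{-1/2})$, Lemma 6 gives $\mathcal T\le\max\{2\alpha,4/\gamma_2\}=\mathcal O(\sqrt\kappa K^{1/4})$.

To prove (12), write $r=(x,u)$ and define
$$|r|^2=x^2+\varepsilon Ku^2,\qquad\tilde v=Kv/\varepsilon,\qquad|s|^2=|r|^2+\tilde v^2 .$$
A sequence bounded by $1$ has $\|\cdot\|_K$-norm at most $(1+q)^{-1/2}\le0.73$. By Lemma 7, the rescaled entries $xx,xu,ux,uu$ of $(\mathsf B^k)_k$ have norms at most $0.73$, $1.5\sqrt\varepsilon$, $0.5\sqrt\varepsilon$ and $3\sqrt\varepsilon$. Hence
$$\|(\mathsf B^kr_0)_k\|_K\le0.8|r_0|.\tag{13}$$

With $v$ present, $r_{k+1}=\mathsf B(r_k-v_ke_x)$, where $e_x=(1,0)$. Lemma 7 and Cauchy–Schwarz give $\sum_kq^k|\mathsf B^ke_x|\le2K$. Young's convolution inequality then yields
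$$\|r\|_K\le0.8|r_0|+2\varepsilon\|\tilde v\|_K.\tag{14}$$

To control $v$, put $\zeta=x-\alpha u$, so that $|\zeta|\le2|r|$. From (11), $\zeta^+=\zeta-v-a\eta g$. Eliminating $g$ gives
$$v^+=\lambda v+\frac{\beta_2\varepsilon^2}K(\zeta-\zeta^+),\qquad\lambda=\beta_2\Big(1-\frac{\varepsilon^2}K\Big).$$
Summation by parts gives, for $k\ge1$,
$$\tilde v_k=\lambda^k\tilde v_0+\beta_2\varepsilon\Big(\lambda^{k-1}\zeta_0-\zeta_k+(1-\lambda)\sum_{j=1}^{k-1}\lambda^{k-1-j}\zeta_j\Big).$$
Applying Young's inequality again,
$$\|\tilde v\|_K\le0.8|\tilde v_0|+2\varepsilon|r_0|+4\varepsilon\|r\|_K.\tag{15}$$
These norms are finite because $\rho<1$. Combining (14) and (15) gives $\|s\|_K\le(0.8+2\varepsilon)|s_0|+4\varepsilon\|s\|_K$, which implies (12).

**Step 4 (bounded $K$).** Let $K<4/\varepsilon^2$. Use the two-state method with $\eta=1/(4K^2)$ and $\alpha=h_0^{-1/2}$. Lemma 6 gives $\mathcal T\le32K\sqrt\kappa=\mathcal O(\sqrt\kappa)$.

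In the norm $(x^2+u^2/\eta)^{1/2}$, the matrix $\mathsf B$ has norm at most $1+\frac1{2K}$. Also $\mathbb E|P_t\delta|^2=q|\delta|^2$. Stability follows from $q(1+\frac1{2K})^2<1$. Steps 2–4 cover every $K$, which completes the proof of Theorem 3. ∎

**Step 5 (random versus periodic).** Take the two-state method with $\eta=\frac12$ and $\alpha=\varepsilon\sqrt K\ge2$. By (13), it is stable under the random schedule for every $\kappa$.

Its response $\varphi_1(K-1)$ is bounded by an absolute constant, by (16) below with $h=\frac12$. As $\kappa\to\infty$,
$$\varphi_\mu(K-1)\to\tfrac12+\tfrac18\sum_{j=1}^K\beta_1^j=\Theta(\sqrt K).$$
So $J_K>4$ when $K$ and then $\kappa$ are large. By (6), the method diverges under a schedule of period exactly $K$.

### D.1 Key Lemmas

**Lemma 6.** *The method (11), with or without $v$, satisfies $\rho<1$ and*
$$\mathcal T\le\max\Big\{\frac2{\min_i\gamma_i},\ \frac4{h_0\sum_ic_i/\gamma_i}\Big\}.$$

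*Proof.* Put $c_0=1+\sum_i\beta_ic_i$, $d_i=\beta_i^2c_i$ and $\bar\beta=\max_i\beta_i$. Then $hc_0<1$ and $\sum_id_i\le\bar\beta c_0$. Every eigenvalue $\lambda$ other than a $\beta_i$ satisfies
$$\frac{1-\lambda}h=c_0+\sum_i\frac{d_i}{\lambda-\beta_i}.$$
There is no real solution with $\lambda\le0$ or $\lambda\ge1$. A solution in $(\bar\beta,1)$ has $1-\lambda\ge h_0\sum_id_i/\gamma_i$.

Suppose $\lambda$ is not real. Taking imaginary parts shows that the weights $\pi_i=hd_i/|\lambda-\beta_i|^2$ sum to $1$. Let $\beta_\pi=\sum_i\pi_i\beta_i$. Taking real parts gives $2\operatorname{Re}\lambda=1-hc_0+\beta_\pi$. Expanding $\sum_i\pi_i|\lambda-\beta_i|^2=h\sum_id_i$, and using $\sum_i\pi_i\beta_i^2\ge\beta_\pi^2$, we get
$$|\lambda|^2\le h\sum_id_i+\beta_\pi(1-hc_0)\le\bar\beta .$$
The claim follows from $1-\sqrt{\bar\beta}\ge\frac12\min_i\gamma_i$ and $d_i\ge c_i/4$. ∎

**Lemma 7.** *The two-state matrix*
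$$\mathsf B=\begin{pmatrix}1-h&-(1-h)\\\beta_1h/4&\beta_1(1-h/4)\end{pmatrix}$$
*satisfies $|(\mathsf B^k)_{xx}|\le1$ and $|(\mathsf B^k)_{xu}|\le2\alpha$. Moreover,*
$$\sum_k(\mathsf B^k)_{xx}^2\le20\alpha+\frac{32}{\alpha h_0},\qquad\sum_k(\mathsf B^k)_{xu}^2\le\frac{4\alpha}{h_0},$$
$$\sum_k(\mathsf B^k)_{ux}^2\le\frac14,\qquad\sum_k(\mathsf B^k)_{uu}^2\le8\alpha .$$

*Proof.* Let $\mathsf t>0$ be the trace and $\Delta=\beta_1(1-h)$ the determinant. Then $1-\Delta\ge\max\{\gamma_1,h\}$ and $1-\mathsf t+\Delta\ge h/4$.

Define $\psi_0=0$, $\psi_1=1$ and $\psi_{k+1}=\mathsf t\psi_k-\Delta\psi_{k-1}$. By Cayley–Hamilton,
$$\mathsf B^k=(\psi_{k+1}-\psi_k)I+\psi_k\begin{pmatrix}\gamma_1+\beta_1h/4&-(1-h)\\\beta_1h/4&h\end{pmatrix}.$$
The Yule–Walker formulas for a stable second-order recursion give
$$\sum_k\psi_k^2=\frac{1+\Delta}{(1-\Delta)(1-\mathsf t+\Delta)(1+\mathsf t+\Delta)}\le\frac4{h\max\{\gamma_1,h\}},\tag{16}$$
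$$\sum_k(\psi_{k+1}-\psi_k)^2=\frac2{(1-\Delta)(1+\mathsf t+\Delta)}\le2\alpha .$$
Together with $\alpha\ge2$, these imply the four sums.

The eigenvalues satisfy $|\lambda_1|<1$ and $|\lambda_2|\le\sqrt{\beta_1}$. Hence $|\psi_k|=|\sum_{j<k}\lambda_1^{k-1-j}\lambda_2^j|\le2\alpha$.

Finally, put $y=x-u$ and $G=hy$. Then
$$h(x^+)^2\le hy^2-G^2\le hx^2-2Gu-G^2,\qquad4(u^+)^2\le4u^2+2Gu+G^2/4 .$$
So $hx^2+4u^2$ never increases, which gives $|(\mathsf B^k)_{xx}|\le1$. ∎

## E Lower Bound for Nonlinear Optimizers (Theorem 4)

Put $\varrho=(\kappa-1)/(\kappa+1)$ and $a=(1+\mu)/2$, so that $a(1-\varrho)=\mu$ and $a(1+\varrho)=1$.

**Step 1 (one layer with changing Hessians).** Run the rule on $\mathbb R^n$ from $y_0=0$, and set $o_0=0$. At step $t<T$, choose a unit vector $e_t$ orthogonal to $y_0,\dots,y_t$ and $e_0,\dots,e_{t-1}$. Put
$$o_{t+1}=o_t+\varrho^t\sqrt{1-\varrho^2}\,e_t,$$
and return the gradient $g_t=a(y_t-o_{t+1})$. Choose $e_T$ in the same way, and let $o^*=o_T+\varrho^Te_T$. These choices are possible because $n\ge2T+1$.

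The vector $o^*-o_t$ has norm $\varrho^t$ and is orthogonal to $y_t-o_t$. Thus $d_t=y_t-o^*$ satisfies $\|d_t\|\ge\varrho^t$ and $\|d_0\|=1$. Moreover,
$$\|g_t-ad_t\|=a\varrho^{t+1}\le a\varrho\|d_t\| .$$
So some symmetric matrix of norm at most $a\varrho$, a multiple of a reflection, maps $d_t$ to $g_t-ad_t$. Adding $aI$ gives a symmetric matrix $H_t$ with spectrum in $[\mu,1]$ and $H_td_t=g_t$.

**Step 2 (one fixed quadratic).** Let the number of layers $\Lambda\ge T$ be a power of two. Let $\mathsf s_0,\dots,\mathsf s_{\Lambda-1}\in\{\pm1\}^\Lambda$ be the rows of a Hadamard matrix. Put $H_t=I$ for $t\ge T$, and define
$$H=\sum_{t<\Lambda}\frac{\mathsf s_t\mathsf s_t^\top}\Lambda\otimes H_t,\qquad f(x)=\tfrac12x^\top Hx .$$
The spectrum of $H$ lies in $[\mu,1]$, and $H(\mathsf s_t\otimes d_t)=\mathsf s_t\otimes g_t$ for $t<T$.

**Step 3 (the schedule).** The rule is odd and commutes with translations. Hence a layer that starts at $\pm d_0$ and receives $\pm g_0,\dots,\pm g_{t-1}$ next queries $\pm d_t$.

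Start the two workers at $\pm\mathsf s_0\otimes d_0$. After each step $t<T-1$, exchange the layers on which $\mathsf s_t$ and $\mathsf s_{t+1}$ differ. By induction, the workers query $\pm\mathsf s_t\otimes d_t$ at step $t$. They finish at $\pm\mathsf s_{T-1}\otimes d_T$. For both workers, the ratio of final to initial distance is $\|d_T\|/\|d_0\|\ge\varrho^T$. ∎
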